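# Optimally Sparse Incoherent Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for double-sparse coding assume a synthesis matrix that is at once overcomplete, incoherent and column-sparse. We ask when such a matrix exists. Consider $m>n$ unit vectors in $\mathbb R^n$ whose pairwise inner products have magnitude at most $\alpha$. We show that the least possible number of non-zeros per vector is
$$(1+o(1))\Big(\frac{1-n/m}{\alpha}+\log_2\frac1\alpha\Big)\qquad(\alpha\to0).$$
The lower bound holds in every dimension. For $m=O(n)$, an explicit construction matches it whenever $\alpha$ exceeds the Welch bound by an unbounded factor. The least coherence of an overcomplete dictionary with $r$-sparse atoms is $2^{-r}$ up to a factor $O(r^3)$, however large the dimension. Earlier sparsity lower bounds for general incoherent matrices required the redundancy $m/n$ to grow as $\alpha\to0$. As an application, we show that the hypotheses of the double-sparse initialization theorem of Nguyen, Wong and Hegde admit only square dictionaries.

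## 1 Introduction

### 1.1 Motivation

In the double-sparsity model of Rubinstein et al. (2010), a dictionary is a product $\Phi A$ of a known basis $\Phi$ and a matrix $A\in\mathbb R^{n\times m}$ with at most $r$ non-zeros per column. Nguyen, Wong and Hegde (2017), henceforth NWH, gave a polynomial-time algorithm that learns $A$ when $\Phi$ is orthonormal. It uses $\widetilde O(mr)$ samples with $k$-sparse codes, compared with $\widetilde O(mk)$ for the unstructured method of Arora et al. (2015).

NWH assume that $A$ is overcomplete, incoherent and sparse. Any two of these properties are easy to arrange, but the three compete. Overcompleteness forces atoms to share coordinates, and sparsity makes the shared coordinates large. This suggests a question that precedes any learning guarantee:

> *How sparse can an overcomplete incoherent dictionary be?*

The coherence bounds of Welch (1974) and Bukh and Cox (2020) do not involve sparsity. Work on optimally sparse frames (Casazza et al., 2011) does not constrain coherence.

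The closest results come from dimensionality reduction. Nelson and Nguyễn (2013) proved that coherence $\alpha$ forces $r\ge1/(4\alpha)$ if $m>20n\ln(1/(2\alpha))$. They gain a further unbounded factor when $m$ is superpolynomial in $n$; see also Høgsgaard et al. (2023). Their condition on $m/n$ excludes the regime of sparse coding, where the redundancy is bounded and $\alpha\to0$. At the other extreme, Cheon and Shader (2000) showed that the Haar matrix is a sparsest orthogonal matrix with a zero-free row. Their result covers the regular simplex, and relies on exact orthogonality.

### 1.2 Our Contributions

Write $\epsilon=1-n/m$. We answer the question as follows.

1. We prove that every overcomplete dictionary satisfies
$$r+9\log_2r+11\ \ge\ \epsilon/\alpha+\log_2(1/\alpha).$$
There is no assumption on the dimension, the spectral norm or the sizes of the entries.

2. We give an explicit construction that matches both terms on the right, including their leading constants.

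3. We show that $r$-sparse atoms with coherence at most $2^{-r}/(13r^3)$ cannot outnumber the dimension, even by one. At coherence $1/(2^r-1)$ they can.

4. We deduce that the initialization theorem of NWH applies only when $m=n$. For redundancy bounded away from one, their incoherence condition forces $mr=\Omega(mk)$.

| Reference | Matrices | Redundancy | Result |
|---|---|---|---|
| Nelson and Nguyễn (2013) | non-zeros of equal magnitude | $m>10n$ | $r\ge1/(2\alpha)$ |
| Nelson and Nguyễn (2013) | all | $m>20n\ln\frac1{2\alpha}$ | $r\ge1/(4\alpha)$ |
| Cheon and Shader (2000) | regular simplex | $m=n+1$ | $r\approx\log_2m$ is optimal |
| Fickus et al. (2012) | Steiner frames | $m>2n$ | $r=1/\alpha$ is attained |
| This paper | all | $m>n$ | $r\approx\epsilon/\alpha+\log_2(1/\alpha)$ is optimal |

*Table 1: Column sparsity $r$ at coherence $\alpha$, for $m$ polynomial in $n$. Theorem 1 gives the range in which our bounds match.*

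### 1.3 Techniques

Our construction starts from many Haar matrices. A few levels of each are spread thinly over a common pool of coordinates, arranged so that two copies meet at most once. The binary digits of $\epsilon$ decide which levels are shared.

For the lower bound, the term $\epsilon/\alpha$ comes from a short count of the energy in each row. The logarithmic term needs a different argument, because a sparse incoherent matrix can be arbitrarily close to singular. For example, the vectors $e_0$ and $\alpha e_0+\sqrt{1-\alpha^2}\,e_i$, $1\le i\le N$, have least singular value at most $1/(\alpha\sqrt N)$. We therefore delete the small entries. A Kraft-type inequality bounds the number of entries left in each row, and this makes the truncated matrix well conditioned.

The main step is to show that the two costs add. The excess $m-n$ is paid for by the entries that a certain set of atoms has in heavily used rows. The Kraft-type inequality shows that those same atoms must spend about $\log_2(1/\alpha)$ further entries in lightly used rows.

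### 1.4 Paper Organization

Section 2 states the main results. Section 3 gives the construction, and Section 4 the lower bound. Section 5 returns to double-sparse coding, and Section 6 lists what remains open. The longer proofs are in the appendices.

## 2 Setup and Main Results

### 2.1 Notation

All matrices are real and $\log$ is to base two. We write $A_i$ for a column of $A$, and $A_J$ for the submatrix with columns in $J$. The support of column $i$ is $S_i\subseteq[n]$, and the support of row $l$ is $T_l\subseteq[m]$. We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product.

### 2.2 Model

**Definition 1.** Let $0<\alpha\le1$. A matrix $A\in\mathbb R^{n\times m}$ is an *$(r,\alpha)$-dictionary* if $\|A_i\|=1$ and $|S_i|\le r$ for all $i$, and $|\langle A_i,A_j\rangle|\le\alpha$ for all $i\ne j$. It is *overcomplete* if $m>n$. Let $r^*(n,m,\alpha)$ be the least $r$ for which an $n\times m$ $(r,\alpha)$-dictionary exists.

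As in NWH, the columns are not required to span $\mathbb R^n$. An orthonormal $\Phi$ preserves inner products, so it plays no further role. For $m>n$ put
$$\epsilon=1-\frac nm,\qquad R=\frac\epsilon\alpha+\log\frac1\alpha,\qquad \lambda=\frac{\alpha n}{\sqrt{m-n}}.$$
The Welch bound says that no dictionary, sparse or dense, has coherence below $\sqrt{(m-n)/(n(m-1))}$. For $m=O(n)$, the parameter $\lambda$ is the ratio of $\alpha$ to this bound, up to a constant factor.

**Theorem 1 (Optimal sparsity).** *If $m>n$, $\alpha\to0$ and $\lambda\to\infty$, then*
$$r^*(n,m,\alpha)=(1+o(1))R.$$
*If $\alpha\le1/2$ and $\lambda\ge\max\{5\cdot10^4,(\epsilon/\alpha)^{3/2}\}$, then*
$$R-9\log R-11\ \le\ r^*(n,m,\alpha)\ \le\ R+26.$$

Theorem 1 follows at once from Theorems 3 and 4 below. It is uniform in $\epsilon$, which may tend to zero at any rate. The next result describes the extreme case.

**Theorem 2 (The first extra atom).** *Every overcomplete $(r,\alpha)$-dictionary has*
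$$\alpha>\frac{2^{-r}}{13r^3}.$$
*For every $r\ge1$ there is an overcomplete $(r,\alpha)$-dictionary with $\alpha=1/(2^r-1)$.*

Without sparsity, $n+1$ unit vectors in $\mathbb R^n$ can have coherence $1/n$. Theorem 2 says that for sparse atoms, increasing the dimension eventually stops helping.

## 3 Stage 1: Construction

Let $q$ be a power of two. The orthogonal Haar matrix $W$ of order $q$ has a constant row. It also has one row for each dyadic interval of length $2^j$, $1\le j\le\log q$, equal to $2^{-j/2}$ on the first half of the interval and $-2^{-j/2}$ on the second.

Group the interval rows into *levels* by length, and let the constant row form one more level. Give these $\log q+1$ levels the *weights* $\frac12,\frac14,\dots,\frac1q,\frac1q$. (For $q=1$ there is a single level, of weight $1$.) We use three facts:

- A level of weight $\omega$ has $\omega q$ rows.
- Each column has exactly one non-zero in that level, and its square is $\omega$.
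- Every multiple of $1/q$ in $(0,1]$ is the total weight of some set of levels.

> **Algorithm 1: Shared Haar Blocks**
>
> **Input:** $\alpha$; a power of two $q$; a multiple $\theta\in(0,1]$ of $1/q$; a prime power $p$; an integer $1\le b\le p^2$.
>
> 1. Mark a set of levels of $W$ of total weight $\theta$ as *shared*. The others are *private*.
> 2. Replace each shared row of weight $\omega$ by $s=\lceil\omega/\alpha\rceil$ copies of itself, each divided by $\sqrt s$. Call the result $W'$, and let $K$ be its number of shared rows.
> 3. Choose distinct $z_1,\dots,z_K\in\mathbb F_p$, and $b$ distinct polynomials $f$ over $\mathbb F_p$ of degree at most one.
> 4. For each $f$, output a copy of the columns of $W'$. Put its private rows on fresh coordinates, and its $j$-th shared row on the coordinate $(j,f(z_j))\in[K]\times\mathbb F_p$.

Using polynomials to limit overlaps is standard; see DeVore (2007).

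**Lemma 1.** *We have $\theta q\le K\le\theta q(\theta/\alpha+1)$. If $p\ge K$, Algorithm 1 returns an $(r,\alpha)$-dictionary with $bq$ columns and $(1-\theta)bq+Kp$ rows, where*
$$r\le\theta/\alpha+\log q+1.$$

*Proof.* Before splitting there are $\theta q$ shared rows, each of weight at most $\theta$. This gives the bounds on $K$. A column has one entry in each private level, and at most $\omega/\alpha+1$ entries in a shared level of weight $\omega$. Summing over levels gives the bound on $r$.

Splitting a row preserves inner products, so the columns within one copy are orthonormal. Two distinct polynomials agree at no more than one point, so two copies have at most one coordinate in common. Entries in shared rows have magnitude at most $\sqrt\alpha$. Hence columns from different copies have inner product at most $\alpha$ in magnitude. ∎

For $b=p^2$ and large $p$, the $Kp$ shared coordinates are negligible, so $\epsilon\approx\theta$. Taking $q\approx1/\alpha$ makes the cost of rounding $\epsilon$ to $\theta$ a constant. In smaller dimensions we use a smaller $q$. Appendix B chooses the parameters and proves the following.

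**Theorem 3.** *If $m>n$ and $\lambda\ge5\cdot10^4$, then*
$$r^*(n,m,\alpha)\le R+5+21\lambda^{-2/3}\,\frac\epsilon\alpha .$$

## 4 Stage 2: Lower Bound

Throughout this section, $A$ is an $n\times m$ $(r,\alpha)$-dictionary.

**Theorem 4.** *If $m>n$, then $R\le r+9\log r+11$.*

We first bound the two terms of $R$ separately, and then show that they add.

### 4.1 The Cost of Redundancy

The next lemma is a form of Bessel's inequality (Bombieri, 1971).

**Lemma 2.** *For every row $l$ and every $J\subseteq[m]$, we have $\sum_{i\in J}A_{li}^2\le1+\alpha(|J|-1)$.*

*Proof.* For $J\ne\emptyset$, the left side is $\|A_J^Te_l\|^2\le\|A_J^TA_J\|$, and Gershgorin's theorem applies. For $J=\emptyset$, use $\alpha\le1$. ∎

Taking $J=T_l$ and summing over rows gives
$$m\le(1-\alpha)n+\alpha rm,\qquad\text{and hence}\qquad \epsilon\le\alpha r. \tag{1}$$
This sharpens the row count in Lemma 8 of Nelson and Nguyễn (2013), and removes their condition on $m/n$.

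The first inequality in (1) is tight at redundancy two. For $r\ge2$ and $\alpha=1/(2r-1)$, it reads $m\le2n$. In the notation of Algorithm 1, the $2p^2$ vectors
$$\sqrt\alpha\sum_{j=1}^{r-1}e_{(j,f(z_j))}\ \pm\ \sqrt{r\alpha}\;e_f$$
form an $(r,\alpha)$-dictionary in dimension $p^2+(r-1)p$. Thus the supremum of $m/n$ at this coherence is exactly $2$.

### 4.2 The Cost of the First Extra Atom

Following Nelson and Nguyễn (2013), we separate entries at the magnitude $\sqrt{2\alpha}$. Call $A_{li}$ *large* if $A_{li}^2\ge2\alpha$. Write $A=B+E$, where $B$ holds the large entries and $E$ the rest. If a row has $N$ large entries, Lemma 2 gives $2\alpha N\le1+\alpha N$, so $\alpha N\le1$. Applying the lemma again,
$$\sum_iB_{li}^2\le2\quad\text{for every row }l. \tag{2}$$

**Lemma 3 (Kraft-type inequality).** *For $H\subseteq[n]$, let $U(H)$ be the set of columns with a large entry in some row of $H$. Then*
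$$\sum_{i\in U(H)}2^{-|S_i\setminus H|}\le2r|H|.$$
*Moreover, every row has at most $2^{r-1}$ large entries.*

Deleting the small entries can increase an inner product from $\alpha$ to about $\sqrt\alpha$. Gershgorin's theorem would therefore give only a threshold near $4^{-r}$. The next lemma avoids this loss.

**Lemma 4 (Truncation).** *Let $M$ be a symmetric $m\times m$ zero-one matrix with at most $\Delta$ ones per row, and let $\xi=r\sqrt{\alpha\Delta}$. Then*
$$\|M\circ(B^TB-I)\|\le4\xi+3\xi^2,\qquad \|M\circ(B^TA-I)\|\le2\xi+3\xi^2 .$$

Both lemmas are proved in Appendix A.

*Proof of Theorem 2.* Suppose $\alpha\le2^{-r}/(13r^3)$. Let $M_{ij}=1$ if $i=j$ or the supports of $B_i$ and $B_j$ meet, and $M_{ij}=0$ otherwise. By Lemma 3 we may take $\Delta=r2^{r-1}$, so $\xi^2\le1/26$. Since $B^TB-I=M\circ(B^TB-I)$, Lemma 4 gives $\|B^TB-I\|<1$. The $n\times m$ matrix $B$ therefore has rank $m$, and $m\le n$.

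For the second statement, delete the constant row from the Haar matrix of order $q=2^r$. The $q$ columns are now $r$-sparse vectors in $\mathbb R^{q-1}$ with Gram matrix $I-\mathbf 1\mathbf 1^T/q$. After normalization their inner products equal $-1/(q-1)$. ∎

### 4.3 The Two Costs Add

We classify rows by how many atoms use them. Define three scales,
$$t_*=\frac1{100\alpha r^7},\qquad t_0=\frac1{\alpha r^3},\qquad t_1=\frac1{\alpha r},$$
and set
$$H_*=\{l:|T_l|>t_*\},\qquad U=U(H_*),\qquad d_l=|T_l\cap U|.$$
Inequality (1) charges $\alpha$ to every non-zero of $A$. We want to charge only the entries with row in $H_*$ and column in $U$. The next lemma does this, apart from a surcharge on rows whose degree is close to a cutoff $t$.

**Lemma 5.** *Suppose $m>n$ and $t_*\ge1$. For every $t\in[t_0,t_1]$,*
$$\frac{m-n}\alpha\le\sum_ld_l\,w_t(d_l)+\frac32m,\qquad\text{where}\quad w_t(d)=\begin{cases}d/(2t),&d\le t,\\ 1+t/(2d),&d>t.\end{cases}$$

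A random cutoff removes the surcharge.

**Lemma 6.** *There is a distribution of $t$ on $[t_0,t_1]$ such that $\mathbb E\,w_t(d)\le1+1/r$ for all $d\ge0$, and $\mathbb E\,w_t(d)\le1/r$ for $0\le d\le t_*$.*

These two lemmas are proved in Appendix C.

*Proof of Theorem 4.* If $t_*<1$, then $\log(1/\alpha)<7\log r+7$, and (1) finishes the proof. So assume $t_*\ge1$.

Put $h_i=|S_i\cap H_*|$ for $i\in U$ and $h_i=0$ otherwise, and let $\bar h=\frac1m\sum_ih_i$. Then $\sum_{l\in H_*}d_l=m\bar h$ and $\sum_ld_l\le rm$. Also $d_l\le t_*$ for $l\notin H_*$. Averaging Lemma 5 with Lemma 6 therefore gives
$$\epsilon/\alpha\le\bar h+5/2. \tag{3}$$
Next, $|H_*|\le rm/t_*$, and $h_i\le r-|S_i\setminus H_*|$ for $i\in U$. By Jensen's inequality and Lemma 3,
$$2^{\bar h}\le\frac1m\sum_i2^{h_i}\le1+\frac{2^r\cdot2r|H_*|}m\le1+200r^9\alpha2^r.$$
Theorem 2 gives $1<13r^3\alpha2^r$, so the right side is at most $213r^9\alpha2^r$. Hence
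$$\bar h\le r-\log(1/\alpha)+9\log r+8.$$
Together with (3), this proves the theorem. ∎

## 5 Consequences for Double-Sparse Coding

NWH make four assumptions on the synthesis matrix:

- **A1.** $n\le m=O(n)$.
- **A2.** The coherence is at most $\alpha=\mu/\sqrt n$.
- **A3.** The columns are $r$-sparse unit vectors whose non-zeros have magnitude at least $\tau=\Omega(1/\sqrt r)$.
- **A4.** The spectral norm is $O(\sqrt{m/n})$.

Their initialization guarantee (their Theorem 4) further requires
$$\alpha=O\big(1/(k\log^3n)\big),\qquad r=O(\log n). \tag{4}$$
Their analysis of the encoding step requires $\alpha\le1/(2k)$.

**Corollary 1.**

*(a) Under A1–A3 and (4), $m=n$ for all sufficiently large $n$.*

*(b) If the lower bound $\tau$ is dropped, (4) still forces $m/n\le1+O(1/(k\log^2n))$.*

*(c) If $m\ge(1+c)n$ with $c>0$, and $\alpha\le1/(2k)$, then $r\ge2ck/(1+c)$.*

*Proof.* Parts (b) and (c) follow from (1). In (a), we have $\tau^4=\Omega(1/\log^2n)$, so $2\alpha<\tau^4\le\tau^2$ for large $n$. All non-zeros are then large, and by (2) a row has at most $2/\tau^2$ of them. A column has at most $1/\tau^2$ non-zeros, so it meets at most $2/\tau^4<1/\alpha$ columns. The Gram matrix is strictly diagonally dominant, and hence $m\le n$. ∎

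Part (a) does not contradict the theorem of NWH, but it limits its scope to square dictionaries. By (c), the bound $\widetilde O(mr)$ cannot improve on $\widetilde O(mk)$ at any fixed redundancy above one, as long as the coherence is $O(1/k)$.

Assumption A4 changes the answer to our question by at most a constant factor.

**Proposition 1.** *For $0<\epsilon\le1/2$ and $0<\alpha\le1$, there is an $(r,\alpha)$-dictionary with $1-n/m\ge\epsilon$, spectral norm at most $2$, and $r\le8\epsilon/\alpha+\log(1/\alpha)+5$.*

The proof, in Appendix D, uses the Steiner frames of Fickus et al. (2012). Those frames themselves satisfy all of A1–A4 with $m>2n$ and $r=1/\alpha$. So the order in (c) is attained with all four assumptions in force.

## 6 Conclusion

An overcomplete dictionary of coherence $\alpha$ needs about $\log(1/\alpha)$ non-zeros per atom to hold one extra atom, and a further $(1-n/m)/\alpha$ to hold $m-n$ of them. Shared Haar blocks attain both costs at once.

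Three finer questions remain open. First, we do not know whether the factor $r^3$ in Theorem 2 is needed; we conjecture that the exact threshold is $1/(2^r-1)$. Second, our construction does not cover coherence within a small constant factor of the Welch bound. Third, suppose all non-zeros must have magnitude at least $\tau$. The proof of Corollary 1(a) and the Haar simplex place the least coherence of an overcomplete dictionary between $\tau^4/2$ and $O(\tau^2)$, and we have not determined its order.

## Appendix A. Auxiliary Lemmas

### A.1 Proof of Lemma 3

Nelson and Nguyễn (2013) observed that columns with large entries of one sign in a common row become pairwise obtuse when that row is deleted. We combine a version of this for a set of rows with the random-sign counting argument behind Kraft's inequality and the lemma of Hansel (1964).

Assume $H\ne\emptyset$, and let $h=\min\{r,|H|\}$. For $i\in U(H)$, choose $l(i)\in H$ maximizing $|A_{li}|$ over $l\in H$, and put $v_i=A_i/A_{l(i),i}$. These pivots are large, so $|\langle v_i,v_j\rangle|\le1/2$ for $i\ne j$. The restriction $v_i'$ of $v_i$ to $H$ has entries of magnitude at most one, so $\|v_i'\|^2\le h$.

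Assign independent uniform signs to the rows outside $H$. Call $i\in U(H)$ *compatible* if $v_i$ has the assigned sign in every row of $S_i\setminus H$. This has probability $2^{-|S_i\setminus H|}$. If $i\ne j$ are both compatible, the rows outside $H$ contribute a non-negative amount to $\langle v_i,v_j\rangle$. Hence $\langle v_i',v_j'\rangle\le1/2$.

Fix $l\in H$, and suppose $N\ge1$ compatible columns have $l(i)=l$. The sum of their vectors $v_i'$ has $l$-th coordinate $N$. Computing its squared norm gives
$$N^2\le Nh+N(N-1)/2,$$
so $N\le2h-1$. There are therefore at most $(2h-1)|H|$ compatible columns, whatever the signs. Taking expectations,
$$\sum_{i\in U(H)}2^{-|S_i\setminus H|}\le(2h-1)|H|\le2r|H|.$$
For $H=\{l\}$, the middle expression equals $1$ and each term of the sum is at least $2^{-(r-1)}$. This proves the second claim. ∎

### A.2 Proof of Lemma 4

Let $F=A^TA-I-E^TE$. Then
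$$B^TA-I=F-E^TB,\qquad B^TB-I=F-E^TB-B^TE.$$
The entries of $F$ have magnitude at most $\alpha+2r\alpha\le3r^2\alpha$. Since $M\circ F$ is symmetric, $\|M\circ F\|\le3r^2\alpha\Delta=3\xi^2$. The matrix $M\circ B^TE$ is the transpose of $M\circ E^TB$, so it remains to prove $\|M\circ E^TB\|\le2\xi$.

Write $M\circ E^TB=\sum_lC^{(l)}$, where $C^{(l)}_{ij}=M_{ij}E_{li}B_{lj}$. The matrix $C^{(l)}$ is supported on $T_l\times T_l$. By (2),
$$\|C^{(l)}\|_F^2=\sum_jB_{lj}^2\sum_iM_{ij}E_{li}^2\le2\cdot2\alpha\Delta.$$
Each column index lies in at most $r$ of the sets $T_l$. So for all $x,y\in\mathbb R^m$, the Cauchy–Schwarz inequality gives
$$|x^T(M\circ E^TB)y|\le2\sqrt{\alpha\Delta}\sum_l\|x_{T_l}\|\,\|y_{T_l}\|\le2r\sqrt{\alpha\Delta}\,\|x\|\,\|y\|.\qquad∎$$

## Appendix B. Analysis of the Construction

We prove Theorem 3. Let $u_0=(\lambda/12)^{2/3}$, which exceeds $6$. Let $q$ be the largest power of two with $q\le\min\{1/\alpha,u_0/\epsilon\}$. Set
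$$u=\epsilon q\le u_0,\qquad \theta=\min\{1,(\lceil u\rceil+1)/q\}.$$
Then $\theta q\le u+2$, and
$$(\theta-\epsilon)m\ge\min\{n,m/q\}\ge n/q. \tag{5}$$
Since $q\alpha\le1$, Lemma 1 gives $K\le(u+3)^2/(q\alpha)$.

**Claim 1.** *$9(u+3)^4\le\lambda^2u$.*

*Proof.* If $u\ge3$, the left side is at most $144u^4\le144u_0^3u=\lambda^2u$.

If $u<3$, the left side is at most $9\cdot6^4\le\lambda/4$, so it suffices to show $\lambda u\ge1/4$. When $m>2n$, this holds because $u\ge\epsilon>1/2$. Now let $m\le2n$. Since $2u<u_0$, the maximality of $q$ forces $2q>1/\alpha$. Hence
$$\lambda u\ge\frac{\lambda\epsilon}{2\alpha}=\frac{n\sqrt{m-n}}{2m}\ge\frac14.\qquad∎$$

Since $\lambda^2u=\alpha^2qn^2/m$, the claim yields
$$3K\le\frac n{\sqrt{qm}}\le\sqrt{m/q}. \tag{6}$$
Take $b=\lfloor m/q\rfloor$, and let $p$ be the power of two in $[\sqrt{m/q},2\sqrt{m/q})$. Then $p\ge3K$ and $p^2\ge b$, so Algorithm 1 applies. To its output, append $m-bq$ standard basis vectors on fresh coordinates.

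The result has $m$ columns. By Lemma 1, (6) and (5), the number of columns minus the number of rows is
$$\theta bq-Kp\ \ge\ \theta m-K-2K\sqrt{m/q}\ \ge\ \theta m-3K\sqrt{m/q}\ \ge\ \theta m-\frac nq\ \ge\ \epsilon m.$$
So there are at most $n$ rows, and we pad with zero rows. The sparsity is at most
$$\frac\theta\alpha+\log q+1\le R+1+\frac2{q\alpha}.$$
By the maximality of $q$, we have $2/(q\alpha)\le\max\{4,\,4\epsilon/(\alpha u_0)\}$. Finally, $4/u_0\le21\lambda^{-2/3}$. ∎

## Appendix C. Analysis of the Lower Bound

### C.1 Proof of Lemma 5

We delete the rows of high degree and bound the Frobenius norm of the resulting Gram defect in two ways. Comparing rank with a Frobenius norm is a standard device; see Alon (2009).

Let $V=[m]\setminus U$. We first show that the columns in $V$, once truncated, are nearly orthonormal and nearly orthogonal to those in $U$.

**Claim 2.** *$B_V^TB_V\succeq\frac12I$ and $\|B_V^TA_U\|\le\eta$, where $\eta=0.23/r^2$.*

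*Proof.* Let $M_{ij}=1$ if $i=j$, or if $i,j\in T_l$ for some $l\notin H_*$. Let $M_{ij}=0$ otherwise. Since $t_*\ge1$, each row of $M$ has at most $\Delta=rt_*$ ones. In Lemma 4 this gives $\xi=1/(10r^2)$.

For $i\in V$, the vector $B_i$ is supported outside $H_*$. So $\langle B_i,B_j\rangle$ and $\langle B_i,A_j\rangle$ vanish unless $M_{ij}=1$. Thus $B_V^TB_V-I$ is a submatrix of $M\circ(B^TB-I)$, and $B_V^TA_U$ is a submatrix of $M\circ(B^TA-I)$. Their norms are at most $4\xi+3\xi^2\le0.43$ and $2\xi+3\xi^2\le\eta$, respectively. ∎

Since $m>n$, Claim 2 implies $U\ne\emptyset$. Let
$$H=\{l:d_l>t\},\qquad N=m-n+|H|.$$
We have $H\subseteq H_*$ because $t\ge t_*$. Write $A_U=L+P$, where $P$ keeps the rows in $H$ and $L$ keeps the other rows. Let $X=I-L^TL$.

**Claim 3.** *$\|X\|_F^2\ge N-\alpha m/2$.*

*Proof.* The matrix $[B_V\ \ L]$ has $m$ columns and vanishes on the rows in $H$. Its kernel therefore has dimension at least $N$. Let $(x,y)$ lie in this kernel, so that $B_Vx=-Ly$. Claim 2 gives $\|x\|\le\sqrt2\,\|Ly\|$. In particular, $(x,y)\mapsto y$ is injective on the kernel.

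Since $B_V$ vanishes on $H$, we have $B_V^TL=B_V^TA_U$. Hence
$$\|Ly\|^2=-x^TB_V^TA_Uy\le\sqrt2\,\eta\,\|Ly\|\,\|y\|.$$
So $\|Ly\|^2\le\delta\|y\|^2$ on a subspace of dimension at least $N$, where $\delta=1/(9r^4)\ge2\eta^2$. It follows that $X$ has at least $N$ eigenvalues that are at least $1-\delta$, and so $\|X\|_F^2\ge N-2\delta N$.

By (1) and the bound $|H|\le rm/t_0$, we have $N\le\alpha m(r+r^4)\le2r^4\alpha m$. Therefore $2\delta N\le\alpha m/2$. ∎

**Claim 4.** *$\|X\|_F^2\le|H|+\alpha\sum_ld_lw_t(d_l)+\alpha m$.*

*Proof.* Put
$$Q_1=\sum_{l\in H}d_l,\qquad Q_2=\sum_{l\notin H}d_l^2,\qquad Y=|H|+\alpha Q_1,\qquad\beta=\alpha\sqrt{Q_2}.$$
Let $\Gamma=A_U^TA_U-I$. Since $A_U^TA_U=L^TL+P^TP$, we have $X=P^TP-\Gamma$. Thus
$$\|X\|_F^2=\operatorname{tr}(XP^TP)-\operatorname{tr}(X\Gamma).$$
Because $X\preceq I$, the first trace is at most $\|P\|_F^2$. This is at most $Y$ by Lemma 2.

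For the second trace, $\Gamma$ has zero diagonal and entries of magnitude at most $\alpha$. The matrix $X$ has at most $Q_2$ non-zero entries off the diagonal. So $|\operatorname{tr}(X\Gamma)|\le\beta\|X\|_F$.

We obtain $\|X\|_F^2\le Y+\beta\|X\|_F$. This implies $\|X\|_F\le\sqrt Y+\beta$, and hence
$$\|X\|_F^2\le Y+\beta\sqrt Y+\beta^2.$$
The AM–GM inequality gives $\beta\sqrt Y\le\frac\alpha2(Q_2/t+tY)$. Substituting,
$$\|X\|_F^2\le|H|+\alpha\Big(Q_1+\frac{t|H|}2+\frac{Q_2}{2t}\Big)+\alpha^2\Big(\frac{tQ_1}2+Q_2\Big).$$
The first bracket equals $\sum_ld_lw_t(d_l)$. The second is at most $t\sum_ld_l\le t_1rm=m/\alpha$. ∎

Combining Claims 3 and 4 cancels $|H|$. Dividing by $\alpha$ proves Lemma 5. ∎

### C.2 Proof of Lemma 6

Let $Z\ge t_0$ have tail $\mathbb P[Z\ge z]=\sqrt{t_0/z}$ for $z\ge t_0$, and let $t=\min\{Z,t_1\}$. There are three cases.

If $d\le t_0$, then $w_t(d)\le d/(2t_0)\le1/2$. For $d\le t_*$, this is at most $1/(200r^4)\le1/r$.

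If $t_0<d\le t_1$, let $\pi=\mathbb P[t\ge d]=\sqrt{t_0/d}$. Then
$$\mathbb E[t\,\mathbf 1_{t<d}]=\int_{t_0}^d\tfrac12\sqrt{t_0/z}\,dz\le\sqrt{t_0d}=\pi d.$$
On the event $t\ge d$ we have $w_t(d)\le1/2$. So $\mathbb E\,w_t(d)\le(1-\pi)+\pi/2+\pi/2=1$.

If $d>t_1$, we use $\mathbb E\,t=t_0+\int_{t_0}^{t_1}\sqrt{t_0/z}\,dz\le2\sqrt{t_0t_1}$. This gives
$$\mathbb E\,w_t(d)=1+\frac{\mathbb E\,t}{2d}\le1+\sqrt{t_0/t_1}=1+\frac1r.\qquad∎$$

## Appendix D. A Special Case: Bounded Spectral Norm

We prove Proposition 1. Let $g\ge2$ be a power of two. We recall the Steiner frame $\Psi$ of Fickus et al. (2012), whose rows are indexed by the edges of the complete graph on $g$ vertices. Delete one row from a Hadamard matrix of order $g$, and divide by $\sqrt{g-1}$. For each vertex, place a copy of these $g$ columns on its $g-1$ incident edges.

The resulting $\binom g2\times g^2$ matrix has unit columns with $g-1$ non-zeros, and their inner products are $\pm1/(g-1)$. Its rows are orthogonal with squared norm $2g/(g-1)\le4$, so $\|\Psi\|\le2$.

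Take $g^2$ Haar matrices of order $q$ on disjoint coordinates. Replace the constant row of the $i$-th one by $\Psi_i\mathbf 1^T/\sqrt q$, placed on a common set of $\binom g2$ coordinates. The new matrix is $\operatorname{diag}(\Psi,I)$ times an orthogonal matrix, so its norm is at most $2$. Its coherence is $1/(q(g-1))$, its sparsity is $g-1+\log q$, and
$$1-\frac nm=\frac{g^2-\binom g2}{qg^2}>\frac1{2q}.$$
Let $q$ be the largest power of two with $q\le\min\{1/(2\epsilon),1/\alpha\}$. Let $g$ be the least power of two with $g\ge1+1/(q\alpha)$. Then the coherence is at most $\alpha$, we have $1-n/m\ge\epsilon$, and
$$g-1\le1+\frac2{q\alpha}\le1+\max\Big\{\frac{8\epsilon}\alpha,\,4\Big\}.\qquad∎$$
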